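# Unfolding sphere sizes from sections of an arbitrary packing: minimax risk in the Spektor–Lord–Willis and Wicksell problems without the Poisson assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the intensity of the radii of non-overlapping spheres in a cube of side $\ell$ from $m$ linear or planar sections, spaced so that no sphere is cut twice. The radii are at most one and fluctuate no more than independent radii do. The centers are arbitrary and may depend on the radii. For $L^2$ loss away from the origin and Besov balls $B^\sigma_{pq}$ with $p\ge2$, the risk that is minimax over estimators, such designs and arrangements is of order $(m\ell)^{-2\sigma/(2\sigma+3)}+m^{-3\sigma/(2\sigma+1)}$ for lines and $(m\ell^2)^{-\sigma/(\sigma+1)}+m^{-6\sigma/(2\sigma+1)}$ for planes. The first term is the Poisson rate. The second is the price of a possible segregation by size. Given a fixed number of independent specimens and a bound on the intensity, one estimator attains these rates adaptively without logarithmic loss, also for $p<2$ if $\sigma$ is large enough. For lines and Hölder balls with $\sigma>1/4$, we find the exact rate when the loss includes the origin. We also show that one isotropic section attains the Poisson rate, away from the origin and for $p\ge 2$, in stationary packings whose pair correlation satisfies an integrability condition.

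*AMS subject classifications:* 62G05, 62C20, 60D05, 45Q05

*Keywords:* Spektor–Lord–Willis problem; Wicksell's problem; Sphere packing; Systematic sampling; Minimax risk; Adaptive estimator

## 1. Introduction

Suppose that an opaque cube $W=[0;\ell]^3$, with $\ell\ge8$ and volume $V=\ell^3$, contains a finite random family of disjoint open balls $B_a=B(x_a,r_a)$, $0<r_a\le1$. We call this family a packing. We assume that, for some function $f$ on $[0;1]$ and every bounded Borel function $\psi$,

$$\mathbf E\sum_a\psi(r_a)=V\langle f,\psi\rangle,\qquad \operatorname{Var}\sum_a\psi(r_a)\le V\langle f,\psi^2\rangle. \tag{1}$$

This holds, for instance, if the radii are independent and $Vf$ is the sum of their densities, which may be defective to allow a ball to be absent. Nothing else is assumed about the centers. The spheres may be jammed, form a crystal, or be sorted by size. Denote by $\mathcal P(f)$ the set of all laws of packings that satisfy (1).

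We want to estimate $f$ from sections by flats of codimension $\kappa$. Lines ($\kappa=2$) give the Spektor–Lord–Willis (SLW) problem, and planes ($\kappa=1$) give Wicksell's problem. A *design* is a random family of at most $m$ flats meeting $W$, independent of the packing. We observe the design and the positions and radii of all sections. The design is *separated* if the parts of different flats inside $W$ are at distance at least 2. No sphere is then cut twice. This restriction belongs to the unfolding problem, since two cuts through one sphere can reveal its radius. Throughout,

$$1\le m\le\ell^\kappa,\qquad n:=m\ell^{3-\kappa},\qquad N:=m^{3/\kappa}\le n .$$

Thus $n$ is the order of the total length or area examined, which is the usual size of the experiment.

The SLW problem is applied to air voids in concrete and to grains in sintered or deformed metals (see [4] and the references there). Such particles exclude each other, and they may settle or cluster according to size. Its minimax theory, however, assumes Poisson centers with independent radii. In that model, Dudek and Szkutnik [9] constructed a minimax spectral estimator. Ćmiel obtained the rate $n^{-2\sigma/(2\sigma+3)}$ over Besov balls, first away from the origin [3] and then on $[0;1]$ under additional conditions near zero [4], with adaptation up to logarithmic factors. Kernel estimators and confidence bands followed in [5]. For Wicksell's problem, the rates in [1,10] likewise rest on independent sections.

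The integral equation for the mean is known to need no Poisson assumption [15,17], but it says nothing about the risk. The closest work known to us is that of Heinrich [13]. He proved limit theorems for an empirical radius distribution when the centers are Brillinger-mixing and the radii are independent and identically distributed. We know of no minimax result for general packings.

In this paper we show that, over Besov balls with $p\ge2$, for $L^2$ loss away from the origin and for separated designs, the minimax risk is of exact order

$$\Lambda:=n^{-\frac{2\sigma}{2\sigma+\kappa+1}}+N^{-\frac{2\sigma}{2\sigma+1}}. \tag{2}$$

The Poisson rate can therefore be guaranteed for all packings if and only if

$$m\gtrsim\ell^{\frac{4\sigma+2}{2\sigma+7}}\quad\text{(lines)},\qquad m\gtrsim\ell^{\frac{4\sigma+2}{4\sigma+5}}\quad\text{(planes)}.$$

Below these thresholds, the order of the risk depends on the number of sections alone, and longer sections do not help.

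Section 2 contains the main tool. For a randomly rotated, shifted and dilated grid, the Poisson variance formula holds for every packing, up to an error that involves no ill-posedness. Section 3 proves (2). Section 4 constructs an adaptive estimator from a fixed number of independent specimens. Section 5 returns to the question of [4], whether a minimal radius is needed. For lines and Hölder balls with $\sigma>1/4$, including the origin leaves the first term of (2) unchanged but enlarges the second. Section 6 gives an upper bound for one section of a stationary medium.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Constants $C$, $c$ and those implied by $\asymp$ never depend on $\ell$, $m$ or the law of the packing.

## 2. Reproducing formula and its variance

Fix $\varepsilon\in(0;\frac12]$ and a function $\psi\in C^1[0;1]$ that vanishes on $[0;\varepsilon]$. For $t\in[0;1]$, let $\Psi(t)=\psi(\sqrt t)$ and

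$$J(t)=\frac{\Psi(t)}\pi\quad(\kappa=2),\qquad J(t)=\frac1\pi\int_0^t\frac{\Psi(v)}{\sqrt{t-v}}\,dv\quad(\kappa=1).$$

Put $J=0$ on $(-\infty;0)$, $\Gamma=J'$ and $w_r(y)=\Gamma(r^2-|y|^2)$ for $y\in\mathbb R^\kappa$. If a flat at offset $y$ cuts a sphere of radius $r$ in a section of radius $u$, then $w_r(y)=\Gamma(u^2)$. For lines, $\Gamma(u^2)=\psi'(u)/(2\pi u)$. Up to the factor $\pi$, this is the vaguelette used in [3,4] (cf. [8]).

Polar coordinates, and the beta integral when $\kappa=1$, give $\int J(t-|y|^2)dy=\int_0^t\Psi$. Differentiating this identity, and also applying it to $|\Psi|$, we get

$$\int w_r(y)\,dy=\psi(r),\qquad\int|J(r^2-|y|^2)|\,dy\le2\|\psi\|_{L^1}. \tag{3}$$

The function $w_r$ is zero for $r\le\varepsilon$. It is always supported in $\{|y|\le\rho r\}$, where $\rho=\sqrt{1-\varepsilon^2}<1$. In the Poisson model of size $n$, the statistic $n^{-1}\sum\Gamma(u^2)$ has mean $\langle f,\psi\rangle$ and variance $v_f(\psi)/n$, where

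$$v_f(\psi):=\int_0^1f(r)\|w_r\|^2dr .$$

Now we define the design. Let $Q$ be a uniform random rotation, let $U$ be uniform on $[0;1]^\kappa$, and let $T$ have a fixed density $g_T\in C_c^\infty(1;2)$. Take them independent. With $s=2\ell/\lfloor m^{1/\kappa}\rfloor\ge2$ and $S=sT$, the *random grid* consists of the flats

$$Q\big(\{S(z+U)\}\times\mathbb R^{3-\kappa}\big),\qquad z\in\mathbb Z^\kappa .$$

It is separated. Since $\operatorname{diam}W<2\ell$, at most $m$ of its flats meet $W$. Moreover, $n_*:=V/\mathbf ES^\kappa\asymp n$ and $V/s^3\asymp N$. Rotated and shifted grids are classical in stereology (see [14]), and random dilation of a lattice is used in numerical integration [16]. Define

$$\hat\beta(\psi)=\frac{S^\kappa}V\sum_{\text{sections}}\Gamma(u^2). \tag{4}$$

This statistic is linear in $\psi$ and uses only $S$ and the section radii.

**Theorem 1.** *Let $0\le f\le M$. For every law in $\mathcal P(f)$ we have $\mathbf E\hat\beta(\psi)=\langle f,\psi\rangle$ and*

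$$\Big|\operatorname{Var}\hat\beta(\psi)-\frac{v_f(\psi)}{n_*}\Big|\le C\frac{\|\psi\|^2}N,\qquad v_f(\psi)\le C\|\psi\|^{2-\kappa}\|\psi'\|^\kappa, \tag{5}$$

*where $C$ depends only on $\varepsilon$, $M$ and $g_T$.*

The error term contains no derivative of $\psi$. In other words, the ill-posed inversion does not amplify the dependence between different spheres. The two terms resemble the fundamental and segregation errors in Gy's theory of particulate sampling [11].

We need two lemmas. Write $\bar\psi(r)=|\psi(r)|+\|\psi\|_{L^1}$.

**Lemma 1.** *If $H$ is smooth on the ball $\{|y|\le\rho(r+r')\}$, then*

$$\Big|\int(w_r*w_{r'})H\Big|\le C\bar\psi(r)\bar\psi(r')\|H\|_{C^4(|y|\le\rho(r+r'))}.$$

**Proof.** Write $H(y)=H(0)+y\cdot X(y)$, where $X(y)=\int_0^1\nabla H(ty)dt$. Since $\nabla_yJ(r^2-|y|^2)=-2yw_r(y)$, integration by parts gives

$$\int w_rH=\psi(r)H(0)+\frac12\int J(r^2-|y|^2)\operatorname{div}X(y)\,dy .$$

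By (3), $|\int w_rH|\le C\bar\psi(r)\|H\|_{C^2(|y|\le\rho r)}$. Apply this bound to $H(y+y')$ in each variable in turn. □

Let $P$ be the projection on the first $\kappa$ coordinates. Put $y_a=PQ^{-1}x_a$, $w_a=w_{r_a}$ and

$$Z_a=S^\kappa\sum_{z\in\mathbb Z^\kappa}w_a\big(S(z+U)-y_a\big),$$

so that $\hat\beta(\psi)=V^{-1}\sum_aZ_a$. For a fixed packing, integration over $U$ gives

$$\mathbf EZ_a=\psi(r_a),\qquad\mathbf EZ_aZ_b=\mathbf E\,S^\kappa\sum_z(w_a*w_b)(y_a-y_b+Sz). \tag{6}$$

**Lemma 2.** *For two fixed disjoint balls with $r_a,r_b>\varepsilon$ and $D=|x_a-x_b|$,*

$$|\operatorname{Cov}(Z_a,Z_b)|\le C\bar\psi(r_a)\bar\psi(r_b)\,(s/D)^\kappa\min\{1,(s/D)^4\}.$$

**Proof.** First we show that there is a radial Schwartz function $\zeta$ on $\mathbb R^\kappa$ such that the signed measure $\mu=(\mathbf ET^\kappa)\delta_0+\zeta(y)dy$ satisfies

$$\mathbf E\,T^\kappa\sum_zG(Tz)-\int G=\int G\,d\mu \tag{7}$$

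for every continuous, rapidly decreasing, radial $G$.

Let $\Theta(x)=c_\kappa^{-1}|x|^{-\kappa-1}g_T(1/|x|)$, with $c_1=2$ and $c_2=2\pi$. This is a smooth probability density supported in $\{\frac12\le|x|\le1\}$. Writing the terms with $z\ne0$ in polar coordinates, we obtain (7) with

$$\zeta(y)=|y|^{-\kappa}\sum_z\Theta(z/|y|)-1 .$$

This function equals $-1$ for $|y|<1$. By Poisson summation it equals $\sum_{z\ne0}\mathcal F\Theta(2\pi|y|z)$ for $y\neq0$. Hence it is a Schwartz function.

If $G$ is a radial Schwartz function with $\mathcal FG$ supported in $\{|\xi|<\pi\}$, the left side of (7) vanishes, by Poisson summation and $T\le2$. Thus the smooth radial function $\mathcal F\mu$ vanishes near zero, and *all moments of $\mu$ are zero*.

The vector $y_a-y_b$ is independent of $S$. Its density is $\nu_D=D^{-\kappa}\nu(\cdot/D)$, where $\nu$ is supported in the unit ball and equals there $\frac12$ if $\kappa=1$, and $(2\pi)^{-1}(1-|y|^2)^{-1/2}$ if $\kappa=2$. Apply (6) and (7) with $G(y)=s^\kappa(w_a*w_b*\nu_D)(sy)$. With $\lambda=s/D$, this gives

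$$\operatorname{Cov}(Z_a,Z_b)=\lambda^\kappa\int(w_a*w_b)(x)H_\lambda(x/D)\,dx,\qquad H_\lambda(x)=\int\nu(x-\lambda y)\,\mu(dy).$$

The balls are disjoint, so $D\ge r_a+r_b>2\varepsilon$. By Lemma 1, it suffices to prove that

$$\|H_\lambda\|_{C^4(|x|\le\rho)}\le C\min\{1,\lambda^4\}.$$

We have $H_\lambda=(\mathbf ET^\kappa)\nu+\nu*\lambda^{-\kappa}\zeta(\cdot/\lambda)$. The function $\nu$ is integrable, and smooth on $\{|x|<1\}$. This settles the case $\lambda\ge1$.

For $\lambda<1$, split $\nu$ into a function in $C_c^\infty$ and an integrable function that vanishes in a neighborhood of $\{|x|\le\rho\}$. The first part contributes $O(\lambda^4)$ to each derivative, by Taylor's formula and the vanishing moments of $\mu$. The second part contributes $O(\lambda^4)$ because the derivatives of $\zeta$ decrease rapidly. □

**Proof of Theorem 1.** Unbiasedness follows from (6) and (1). Condition on the packing, and discard the spheres with $r_a\le\varepsilon$, for which $Z_a=0$. Since $S\ge2$, only $z=0$ contributes to (6) when $a=b$. Therefore

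$$\operatorname{Var}Z_a=\mathbf ES^\kappa\,\|w_a\|^2-\psi(r_a)^2 .$$

The remaining centers are $2\varepsilon$-separated, so at most $Ct^3$ other centers lie within distance $t$ of $x_a$. Summing over dyadic shells and using $\kappa<3<\kappa+4$, we get

$$\sum_{b\ne a}\Big(\frac s{|x_a-x_b|}\Big)^\kappa\min\Big\{1,\frac{s^4}{|x_a-x_b|^4}\Big\}\le Cs^3 .$$

Lemma 2 and the inequality $2\bar\psi(r_a)\bar\psi(r_b)\le\bar\psi(r_a)^2+\bar\psi(r_b)^2$ now give

$$\Big|\operatorname{Var}\Big(\sum_aZ_a\,\Big|\,\text{packing}\Big)-\mathbf ES^\kappa\sum_a\|w_a\|^2\Big|\le Cs^3\sum_a\bar\psi(r_a)^2 .$$

By (1), the right side has mean at most $Cs^3V\|\psi\|^2$, and $\mathbf E\sum_a\|w_a\|^2=Vv_f(\psi)$. The conditional mean $\sum_a\psi(r_a)$ has variance at most $MV\|\psi\|^2$. Dividing by $V^2$ proves the first part of (5).

For the second part, substitute $t=r^2-|y|^2$:

$$v_f(\psi)=\int_{\varepsilon^2}^1\Gamma(t)^2\int_{|y|^2<1-t}\frac{f(\sqrt{t+|y|^2})}{2\sqrt{t+|y|^2}}\,dy\,dt\le C\int_0^1\Gamma^2. \tag{8}$$

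For $\kappa=2$, this is at most $C\|\psi'\|^2$. For $\kappa=1$, extend $\Psi$ to $\mathbb R$ by reflection at $t=1$ and by zero outside $[0;2]$. The map $\Psi\mapsto\Gamma$ is a Fourier multiplier of modulus $(|\xi|/\pi)^{1/2}$. Hence $\int_0^1\Gamma^2\le C\|\Psi\|\|\Psi'\|\le C\|\psi\|\|\psi'\|$. □

## 3. Minimax risk

For $\sigma>0$ and $1\le p,q\le\infty$, define

$$\mathcal B_{\sigma pq}(M)=\{f:\ 0\le f\le M,\ \|f\|_{B^\sigma_{pq}[0;1]}\le M\}.$$

We allow a fixed number $R$ of independent specimens, each cut by at most $m$ flats. Their laws belong to the same $\mathcal P(f)$ but may differ. The main case is $R=1$. Let

$$\mathcal R_R(\varepsilon)=\inf_{\text{separated designs}}\ \inf_{\tilde f}\ \sup_{f\in\mathcal B_{\sigma pq}(M)}\ \sup_{\text{laws in }\mathcal P(f)}\mathbf E\int_\varepsilon^1(\tilde f-f)^2 .$$

Fix $r_0>0$ and take an orthonormal basis of $C^1$ wavelets on $[0;1]$ [6], with scaling functions $\phi_{j_1k}$ and with $2^j$ wavelets $\psi_{jk}$ at each level $j\ge j_1$. If the basis is regular enough, then for $\sigma<r_0$ the coefficients $\beta_{jk}=\langle f,\psi_{jk}\rangle$ of $f\in\mathcal B_{\sigma pq}(M)$ satisfy

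$$\|\beta_{j\cdot}\|_{l_p}\le C_12^{-j(\sigma+1/2-1/p)}. \tag{9}$$

We retain only the basis functions whose supports meet $[\varepsilon;1]$, and all sums over $k$ refer to these. Choose $j_1$ so large that they vanish on $[0;\varepsilon/2]$.

Every linear combination $\psi$ of wavelets of level $j$ satisfies $\|\psi'\|\le C2^j\|\psi\|$. By Theorem 1, the vector $(\hat\beta(\psi_{jk}))_k$ is unbiased and its covariance matrix is at most $v_jI$, where

$$v_j=C_0\big(2^{\kappa j}/n+1/N\big). \tag{10}$$

The constant $C_0$ does not depend on $(\sigma,p,q)$. Choose $j_*\ge j_1$ with $2^{j_*}\asymp\min\{n^{1/(2\sigma+\kappa+1)},N^{1/(2\sigma+1)}\}$. Then

$$2^{j_*}v_{j_*}\asymp2^{-2j_*\sigma}\asymp\Lambda. \tag{11}$$

We consider the estimator

$$\hat f=\sum_k\hat\beta(\phi_{j_1k})\phi_{j_1k}+\sum_{j=j_1}^{j_*}\sum_k\hat\beta(\psi_{jk})\psi_{jk}. \tag{12}$$

**Theorem 2.** *Let $\sigma>0$, $1\le p,q\le\infty$, $\varepsilon\in(0;\frac12]$ and $R\ge1$. There is $D_1>0$ such that, for all $\ell\ge8$ and $1\le m\le\ell^\kappa$,*

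$$\mathcal R_R(\varepsilon)\ge D_1\Lambda .$$

*If $p\ge2$ and $r_0$ is chosen larger than $\sigma$, there is $D_2$ such that the estimator (12), computed from one random grid in one specimen, satisfies*

$$\mathbf E\int_\varepsilon^1(\hat f-f)^2\le D_2\Lambda$$

*for all $f\in\mathcal B_{\sigma pq}(M)$ and all laws in $\mathcal P(f)$. In particular, $\mathcal R_1(\varepsilon)\asymp\Lambda$ for $p\ge2$.*

We use two elementary facts. First, if a cube is divided into $K$ congruent cubes, a flat meets the interiors of at most $3K^{1-\kappa/3}$ of them. For a line, count the dividing planes it crosses. For a plane, write it as a graph with both slopes at most one in absolute value, so that it meets at most three cubes in each column.

Second, fix a nonzero $\eta\in C_c^\infty(0;1)$ with $|\eta|\le1$ and $\int\eta=0$. For $0<h\le1$, interpolation between $L^\infty$ and $C^{\lfloor\sigma\rfloor+1}$ gives

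$$\Big\|\sum_it_i\,\eta(\cdot/h-i+1)\Big\|_{B^\sigma_{pq}[0;1]}\le Ch^{-\sigma}\max_i|t_i|. \tag{13}$$

The next lemma describes segregation. Hiding random signs in unvisited cells is Bakhvalov's device from Monte Carlo integration [2]. The lemma holds for all designs, whether separated or not.

**Lemma 3.** *Let $K=\lceil(24Rm)^{1/\kappa}\rceil^3$, $\ell\ge2K^{1/3}$ and $0<c\le1/256$. Partition $(0;1]$ into intervals $I_i$ with right endpoints $\bar r_i$. Let $L_i$ be positive integers such that*

$$\sum_iL_i\le K,\qquad|I_i|\,\bar r_i^{\,3}\le2L_i/K,$$

*and let $\eta_i$ be supported in $I_i$, with $|\eta_i|\le1$. For every design and estimator $\tilde f$, there are a function $f=c(1+\sum_it_i\eta_i)$ with $|t_i|\le\min\{1,4L_i^{-1/2}\}$ and a law in $\mathcal P(f)$ such that*

$$\mathbf E\sum_i\int_{\operatorname{supp}\eta_i}(\tilde f-f)^2\ge\frac{c^2}{144}\sum_i\frac{\|\eta_i\|^2}{L_i}.$$

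**Proof.** Divide $W$ into $K$ congruent cubes, called blocks. Assign $L_i$ blocks to class $i$, give each of them a sign $e=\pm1$, and leave the other blocks empty.

A block of class $i$ contains at least $V/(64K\bar r_i^{\,3})$ disjoint cubes of side $2\bar r_i$. At the center of each we place at most one sphere. We do so independently and with a common law, chosen so that the radii in the block have intensity $cVL_i^{-1}(1+e\eta_i)\mathbb 1_{I_i}$. This is possible because the total mass is at most

$$2cV|I_i|/L_i\le V/(64K\bar r_i^{\,3}).$$

For fixed classes and signs, the packing satisfies (1) with $t_i=\Sigma_i/L_i$, where $\Sigma_i$ is the sum of the signs in class $i$. We use this law for all $R$ specimens.

As a prior, assign the classes uniformly at random and take independent fair signs, conditioned on $|\Sigma_i|\le4\sqrt{L_i}$ for every $i$. Fix $i$ with $\eta_i\ne0$. Let $\mathbf P'$ be the joint law when the conditioning on $\Sigma_i$ alone is removed. By Chebyshev's inequality, $\mathbf P(\cdot)\ge\mathbf P'(\cdot)-\frac1{16}$.

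The $Rm$ flats meet the interiors of at most $3RmK^{1-\kappa/3}\le K/8$ blocks. By Markov's inequality, with probability at least $\frac34$ they miss $L'\ge L_i/2$ blocks of class $i$. Under $\mathbf P'$, the signs of these blocks remain independent and fair given the classes, the other signs and all the data.

The sum of these $L'$ signs has atoms at spacing 2, each of mass at most $\min\{\frac12,L'^{-1/2}\}$. An open interval of length $\sqrt{L_i}/3$ contains at most $\lceil\sqrt{L_i}/6\rceil$ atoms, so its mass is at most $\frac12$. Hence every statistic $\tilde\Sigma_i$ satisfies

$$\mathbf P\big(|\tilde\Sigma_i-\Sigma_i|\ge\sqrt{L_i}/6\big)\ge\tfrac38-\tfrac1{16}\ge\tfrac14 .$$

Take $\tilde\Sigma_i=L_i\langle\tilde f-c,\eta_i\rangle/(c\|\eta_i\|^2)$. By the Cauchy–Schwarz inequality, the loss on $\operatorname{supp}\eta_i$ is at least $c^2\|\eta_i\|^2(\tilde\Sigma_i-\Sigma_i)^2/L_i^2$. Summing over $i$ gives the claimed bound for the Bayes risk, and hence for some point in the support of the prior. □

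**Proof of Theorem 2.** *Upper bound.* By (10), the variance part of the risk is at most $C2^{j_*}v_{j_*}$. For $p\ge2$, (9) gives $\sum_k\beta_{jk}^2\le C2^{-2j\sigma}$, so the squared bias on $[\varepsilon;1]$ is at most $C2^{-2j_*\sigma}$. Now use (11).

*First term of the lower bound.* The Poisson lower bounds do not apply, because Poisson spheres overlap and because positions are informative in a packing. Let $h\asymp n^{-1/(2\sigma+\kappa+1)}$, with $1/h$ a multiple of 4. Put

$$\eta_i=\eta(\cdot/h-i+1),\qquad\Delta_\omega=h^\sigma\sum_i\omega_i\eta_i,\qquad\omega_i\in\{0,1\},$$

where $i$ runs over the $1/(4h)$ indices with $\operatorname{supp}\eta_i\subset[\frac12;\frac34]$. Let $\varphi$ be a smooth probability density supported in the unit ball of $\mathbb R^3$.

The cube $W$ contains an array of $K_0=\lfloor\ell/8\rfloor^3$ cubic cells of side 8. Independently in each cell, with midpoint $o$, place at most one sphere, whose center and radius have the defective density

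$$\frac{cV}{2K_0}\left[\frac{\mathbb 1_{B(o,3)}(x)}{|B(o,3)|}+\varphi(x-o)\big(1+\Delta_\omega(r)\big)\right],\qquad0<r<1. \tag{14}$$

The sphere lies inside its cell. For small $c$, the cell is empty with probability at least $\frac12$. Condition (1) holds with $f_\omega=c(1+\Delta_\omega/2)$, which belongs to $\mathcal B_{\sigma pq}(M)$ by (13).

Condition on a separated design. The cells yield independent observations. Each is either "no section" or a triple $(E,x,t)$, consisting of a flat, the center $x\in E$ of the section and its squared radius. Changing one coordinate $\omega_i$ changes the density of $(x,t)$ on $E$ by

$$\delta_E(x,t)=\pm\frac{cV}{2K_0}\int_{E^\perp}\varphi(x+y-o)\,g(t+|y|^2)\,dy,\qquad g(t)=h^\sigma\frac{\eta_i(\sqrt t)}{2\sqrt t}\mathbb 1_{t>0}.$$

This vanishes unless $|x-o|\le2$ and $t\le9/16$. On that set, the first summand in (14) bounds the density of $(x,t)$ below by a positive constant, because all offsets with $|y|^2<7/16$ contribute to it.

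The Fourier transform of $y\mapsto e^{i\xi|y|^2}$ on $\mathbb R^\kappa$ has modulus $(\pi/|\xi|)^{\kappa/2}$. Therefore, uniformly in $x$ and $E$,

$$\Big|\int_{E^\perp}\varphi(x+y-o)e^{i\xi|y|^2}dy\Big|\le C|\xi|^{-\kappa/2}.$$

The function $g$ has integral zero and is supported in an interval of length $2h$. Also $\|g\|^2\le Ch^{2\sigma+1}$, so its primitive $g^{(-1)}$ satisfies $\|g^{(-1)}\|^2\le Ch^{2\sigma+3}$. Plancherel's theorem in $t$ gives

$$\iint\delta_E^2\,dx\,dt\le C\int|\mathcal Fg(\xi)|^2|\xi|^{-\kappa}d\xi\le C\|g\|^{2-\kappa}\|g^{(-1)}\|^\kappa\le Ch^{2\sigma+\kappa+1}.$$

By separation, at most 27 flats come within distance 2 of $o$. The outcome "no section" has probability at least $\frac12$, and the square of the change in this probability is at most $C\sum_E\iint\delta_E^2$. Thus the $\chi^2$ divergence for one cell is at most $Ch^{2\sigma+\kappa+1}$.

The flats meet at most $3RmK_0^{1-\kappa/3}\le Cn$ cells. The Kullback–Leibler divergence between neighboring hypotheses is therefore at most $Cnh^{2\sigma+\kappa+1}\le C$. By Assouad's lemma [19, Theorem 2.12], each $\omega_i$ is then misidentified with average probability bounded away from zero. Each error costs a loss of order $h^{2\sigma+1}$, so

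$$\mathcal R_R(\varepsilon)\ge c'h^{2\sigma}\asymp n^{-2\sigma/(2\sigma+\kappa+1)}.$$

*Second term of the lower bound.* Take $K\asymp N$ from Lemma 3. If $\ell<2K^{1/3}$, then $N\asymp n$, and the first term of (2) dominates up to a constant.

Otherwise, choose an even integer $1/h\le K$ with $h\asymp K^{-1/(2\sigma+1)}$. Apply Lemma 3 to intervals of length $h$, with $L_i=\lfloor Kh\rfloor\asymp h^{-2\sigma}$. Take $\eta_i=\eta(\cdot/h-i+1)$ if $I_i\subset(\frac12;1]$, and $\eta_i=0$ otherwise. Then $|t_i|\le Ch^\sigma$, so $f\in\mathcal B_{\sigma pq}(M)$ for small $c$ by (13). The resulting bound is of order $h^{2\sigma}\asymp N^{-2\sigma/(2\sigma+1)}$. □

## 4. Adaptive estimator

The estimator (12) depends on $\sigma$. Threshold rules such as the one in [4] are analyzed with exponential inequalities, whereas Theorem 1 provides only two moments. We replace such inequalities by a fixed number of replications, combining the median trick [18] with a form of block thresholding [12].

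Fix an integer $A\ge5$ and put $\theta=4/A$. Take $R=4A$ independent specimens, each with its own independent random grid. At each level $j_1\le j\le j_2:=j_1+\lceil\log_2n\rceil$ we have $R$ independent unbiased estimates of $\beta_{j\cdot}$, with covariance matrices at most $v_jI$. We use them as follows.

1. Let $\tilde\beta_{jk}$ be the coordinatewise median of the first $2A-1$ estimates. Rank the indices $k$ by decreasing $|\tilde\beta_{jk}|$. For $0\le i\le j$, let $\mathcal G_{ji}$ be the group of indices with rank in $[2^i;2^{i+1})$.
2. Arrange the next $2A$ estimates in $A$ pairs. Keep $\mathcal G_{ji}$ if every pair $(Y,Y')$ satisfies
$$\sum_{k\in\mathcal G_{ji}}Y_kY'_k>\lambda_{ji}:=2^{\,i+\theta(j-i)}v_j .$$
3. Use the last specimen to estimate the scaling coefficients and the coefficients in the kept groups. Set all other coefficients to zero.

Call the result $\tilde f^A$. It requires a bound on $\sup f$, through (10), but it does not depend on $(\sigma,p,q)$.

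**Theorem 3.** *Let $\varepsilon\in(0;\frac12]$, $1\le p,q\le\infty$, $\sigma<r_0$ and*

$$(1-4/A)\,\sigma>(\kappa+1)(1/p-1/2)_+ . \tag{15}$$

*Then $\mathbf E\int_\varepsilon^1(\tilde f^A-f)^2\le C\Lambda$ for all $f\in\mathcal B_{\sigma pq}(M)$ and all laws in $\mathcal P(f)$ of the $4A$ specimens. Consequently, $\mathcal R_{4A}(\varepsilon)\asymp\Lambda$.*

For $p\ge2$, the value $A=5$ suffices. Every pair with $\sigma>3/(2p)$, which is the range considered in [4], satisfies (15) for large enough $A$.

**Proof of Theorem 3.** If (9) holds for some $p>2$, it also holds for $p=2$. So we may assume that $p\le2$.

*Risk of one group.* Condition on the ranking, put $e_{ji}=\sum_{k\in\mathcal G_{ji}}\beta_{jk}^2$, and drop the indices. Since $|\mathcal G|v\le\lambda$ and the last specimen is independent of the others, the risk of the group is at most

$$\lambda\,\mathbf P(\text{kept})+e\,\mathbf P(\text{not kept}).$$

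Each sum in step 2 has mean $e$ and variance at most $2ve+|\mathcal G|v^2\le v(2e+\lambda)$. We apply Chebyshev's inequality in the first and last of three cases.

- If $e\ge2\lambda$, the group is discarded with probability at most $10Av/e$. Its risk is at most $(1+10A)\lambda$.
- If $\lambda/2\le e<2\lambda$, its risk is at most $2\lambda$.
- If $e<\lambda/2$, each pair passes with probability at most $8v/\lambda\le8\cdot2^{-\theta j}$. The group is kept with probability at most $8^A2^{-4j}$.

As $\lambda_{ji}\le2^jv_j$, the risk is in all cases at most $C\min\{e_{ji},\lambda_{ji}\}+C2^{-3j}v_j$.

The terms $2^{-3j}v_j$ and the scaling coefficients contribute at most $C/N\le C\Lambda$ in total. Condition (15) implies $1/p-1/2<\sigma/2$. By (9), the levels above $j_2$ therefore contribute at most $Cn^{-\sigma}\le C\Lambda$. It remains to sum

$$X_j:=\mathbf E\sum_i\min\{e_{ji},\lambda_{ji}\}.$$

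For $j\le j_*$ we use $X_j\le\sum_i\lambda_{ji}\le C2^jv_j$. By (11), these levels contribute at most $C\Lambda$.

*Levels $j>j_*$.* Put

$$x=2^{(j-j_*)(2\sigma+\kappa+1)/(2/p-\theta)},\qquad u=2^j/x,\qquad\tau=C_12^{-j(\sigma+1/2)}(4x)^{1/p}.$$

From (9), (11) and $v_j\le2^{\kappa(j-j_*)}v_{j_*}$ we obtain

$$\sum_k|\beta_{jk}|^p\le\tau^pu/4,\qquad v_j\le C\tau^2x^{-\theta}. \tag{16}$$

In particular, at most $u/4$ coefficients exceed $\tau$ in absolute value. The groups with $2^i<u$ contribute at most $\sum_{2^i<u}\lambda_{ji}\le Cux^\theta v_j\le Cu\tau^2$.

The other groups contain only indices of rank at least $u$, and we bound their total $e_{ji}$. By (16), the coefficients with $|\beta_{jk}|\le3\tau$ contribute at most $Cu\tau^2$.

Suppose that $|\beta_{jk}|>3\tau$ and that $k$ has rank at least $u$. Then either $|\tilde\beta_{jk}-\beta_{jk}|\ge|\beta_{jk}|/3$, or at least $3u/4$ indices $l$ satisfy $|\beta_{jl}|\le\tau$ and $|\tilde\beta_{jl}|\ge2|\beta_{jk}|/3$. In the second case, each of these indices has error at least $|\beta_{jk}|/3$.

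A median has error at least $t$ only if $A$ of the $2A-1$ estimates do. Hence

$$\mathbf P(|\tilde\beta_{jl}-\beta_{jl}|\ge t)\le4^A(v_j/t^2)^A.$$

By Markov's inequality, $k$ has rank at least $u$ with probability at most $Cx(v_j/\beta_{jk}^2)^A$. Its expected contribution is thus at most

$$Cx\tau^2(v_j/\tau^2)^A\le C\tau^2x^{1-\theta A}\le C\tau^2.$$

There are at most $u/4$ such indices. We conclude that

$$X_j\le Cu\tau^2\le C2^{-2j\sigma}x^{2/p-1}=C2^{-2j_*\sigma}2^{-\gamma(j-j_*)},\qquad\gamma=\frac{2\sigma(1-\theta)-(\kappa+1)(2/p-1)}{2/p-\theta}.$$

By (15), $\gamma>0$. Summing over $j$ and using (11) completes the proof. □

## 5. Radii near the origin

In this section we consider lines and the loss on the whole of $[0;1]$. Spheres with radii below $h$ can be gathered in a fraction of order $h^4$ of the volume, which lines rarely meet. This changes the rate.

**Theorem 4.** *Let $\kappa=2$, $p=q=\infty$ and $\sigma>1/4$. Then, uniformly in $\ell\ge8$ and $1\le m\le\ell^2$,*

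$$\mathcal R_1(0)\asymp n^{-\frac{2\sigma}{2\sigma+3}}+N^{-\frac{2\sigma+1}{2\sigma+4}}.$$

No decay or extra smoothness at zero is assumed. For $\sigma>1/4$, the second exponent is strictly smaller than the one in (2). The proof needs a variance bound that does not depend on $\varepsilon$.

**Lemma 4.** *Let $\kappa=2$ and $0\le f\le M$. There is a constant $C=C(M,g_T)$ such that, for every law in $\mathcal P(f)$ and every $\psi\in C^\infty[0;1]$ that vanishes near zero,*

$$\operatorname{Var}\hat\beta(\psi)\le\frac Cn\int_0^1\frac{\psi'(r)^2}r\,dr+\frac CN\int_0^1\frac{\psi(r)^2}{r^3}\,dr .$$

**Proof.** Fix the packing. Define

$$\Phi(t)=\frac1\pi\int_0^{t_+}\frac{\Gamma'(v)}{\sqrt{t-v}}\,dv,\qquad F_a(x)=\Phi(r_a^2-|x-x_a|^2),\qquad F=\sum_aF_a .$$

The function $F_a$ is supported in $B_a$. By the beta integral, its integral along a line at offset $y$ from $x_a$ is $w_a(y)$. In particular, $\int F_a=\psi(r_a)$.

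Thus $\sum_aZ_a$ is $S^2$ times the integral of $F$ over the grid. As a function of $U$, it has Fourier coefficients $\mathcal FF(\xi_z)$, where $\xi_z=2\pi Q(z,0)/S$. For $z\ne0$, the density of $\xi_z$ is at most $C|\xi|^{-3}$ and vanishes unless $|z|\le s|\xi|/\pi$. Parseval's identity gives

$$\operatorname{Var}\Big(\sum_aZ_a\,\Big|\,\text{packing}\Big)\le Cs^2\int_{|\xi|\ge\pi/s}\frac{|\mathcal FF(\xi)|^2}{|\xi|}\,d\xi. \tag{17}$$

Write $F_a=\psi(r_a)\mathbb 1_{B_a}/|B_a|+F_a^0$. The balls are disjoint, so by Plancherel's theorem the sum of the first terms contributes at most $Cs^3\sum_a\psi(r_a)^2r_a^{-3}$ to (17).

For the second terms, put

$$\|g\|_-^2=\int\frac{|\mathcal Fg(\xi)|^2}{|\xi|}d\xi,\qquad[g]_B^2=\int_B\int_B\frac{|g(x)-g(x')|^2}{|x-x'|^4}dx\,dx' .$$

The seminorm $[g]^2_{\mathbb R^3}$ is a constant multiple of $\int|\xi||\mathcal Fg|^2$, and the unit ball has a bounded extension operator for $H^{1/2}$ [7, Proposition 3.4 and Theorem 5.4]. On the unit ball, $[g]_B$ also controls the $L^2$ distance of $g$ from its mean. By scaling, every Schwartz function $g$ therefore agrees on $B_a$, up to an additive constant, with some $g_a\in H^{1/2}(\mathbb R^3)$ such that $[g_a]_{\mathbb R^3}\le C[g]_{B_a}$. Here $C$ is absolute.

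Since $\int F_a^0=0$ and $\sum_a[g]_{B_a}^2\le[g]_{\mathbb R^3}^2$,

$$\Big|\int g\sum_aF_a^0\Big|=\Big|\sum_a\int g_aF_a^0\Big|\le C\sum_a\|F_a^0\|_-[g]_{B_a}\le C\Big(\sum_a\|F_a^0\|_-^2\Big)^{1/2}[g]_{\mathbb R^3}.$$

By duality, $\|\sum_aF_a^0\|_-^2\le C\sum_a\|F_a^0\|_-^2$.

For a function that is radial about a point, the Fourier slice theorem shows that $\|\cdot\|_-$ is a constant multiple of the $L^2(\mathbb R^2)$ norm of its line integrals in one direction. Hence

$$\|F_a^0\|_-\le C\big(\|w_a\|+|\psi(r_a)|/r_a\big)\le C\|w_a\|,$$

where the last step uses (3) and the Cauchy–Schwarz inequality.

Taking expectations and using (1), we obtain

$$\operatorname{Var}\hat\beta(\psi)\le\frac{Cs^2}Vv_f(\psi)+\frac{Cs^3}V\int_0^1\frac{\psi^2}{r^3}\,dr.$$

For $\kappa=2$, the inner integral in (8) equals $\pi\int_{\sqrt t}^1f\le\pi M$. Thus $v_f(\psi)\le\pi M\int\Gamma^2\le C\int\psi'(r)^2r^{-1}dr$. □

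**Proof of Theorem 4.** *Upper bound.* Take $\mathcal K\in C_c^\infty(1;2)$ with integral one and with vanishing moments of orders $1,\dots,\lfloor\sigma\rfloor$. For $h\le\frac18$, let $\psi_{x,h}(r)=h^{-1}\mathcal K(\pm(r-x)/h)$, with the plus sign if $x\le\frac12$ and the minus sign otherwise. Estimate $f(x)$ by $\hat\beta(\psi_{x,h})$.

On an interval of length $2h$, the function $f$ is within $Ch^\sigma$ of a polynomial of degree $\lfloor\sigma\rfloor$. The bias is therefore at most $Ch^\sigma$. By Lemma 4, the variance is at most

$$\frac C{nh^3(x+h)}+\frac C{Nh(x+h)^3}. \tag{18}$$

Let $h_0=N^{-1/(2\sigma+4)}$ and choose $h=\frac18\max\{h_1(x),h_2(x)\}$, where

$$h_1(x)=\min\{1,(nx)^{-1/(2\sigma+3)}\},\qquad h_2(x)=h_0\min\{1,(h_0/x)^{3/(2\sigma+1)}\}.$$

The two terms in (18) are at most $Ch_1^{2\sigma}$ and $Ch_2^{2\sigma}$, respectively. We have $\int_0^1h_1^{2\sigma}\le Cn^{-2\sigma/(2\sigma+3)}$. Since $6\sigma/(2\sigma+1)>1$, we also have $\int_0^1h_2^{2\sigma}\le Ch_0^{2\sigma+1}$. This proves the upper bound.

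*Lower bound.* The first term follows from Theorem 2. If $\ell<2K^{1/3}$, then $N\asymp n$ and the first term dominates up to a constant. Otherwise, apply Lemma 3 with $h=\frac12K^{-1/(2\sigma+4)}$ and

$$I_1=(0;h],\quad L_1=\lceil Kh^4\rceil\asymp h^{-2\sigma},\quad\eta_1=\eta(\cdot/h),$$

$$I_2=(h;1],\quad L_2=K-L_1\ge K/2,\quad\eta_2=0 .$$

By (13), $f\in\mathcal B_{\sigma\infty\infty}(M)$ for small $c$. The bound obtained is of order $h/L_1\asymp h^{2\sigma+1}\asymp N^{-(2\sigma+1)/(2\sigma+4)}$. □

## 6. One section of a stationary medium

In the classical experiment, one long section is taken through an unbounded medium. We show that a condition on pairs of spheres is then enough for the Poisson rate.

Consider a stationary packing of $\mathbb R^3$ with radii in $(0;1]$ and intensity measure $dx\,f(r)dr$. Its reduced second factorial moment measure $\alpha$ is defined by

$$\mathbf E\sum_{a\ne b}g(x_a,x_b-x_a,r_a,r_b)=\iint g(x,z,r,r')\,dx\,\alpha(dz,dr,dr').$$

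Assume that, for $|z|>D_0\ge3$, it has density $f(r)f(r')(1+\gamma(z,r,r'))$, where

$$|\gamma(z,r,r')|\le\bar\gamma(z),\qquad\int_{|z|>D_0}\bar\gamma(z)|z|^{-\kappa}dz\le M. \tag{19}$$

For lines, any decay $\bar\gamma(z)=O(|z|^{-1-\delta})$ with $\delta>0$ makes the integral finite. Long-range dependence and dependent radii are thus allowed.

Take the single flat $Q(\{0\}\times\mathbb R^{3-\kappa})$, with $Q$ independent of the packing. Let $\chi\in C_c^\infty(\mathbb R^{3-\kappa})$ be a radial probability density, let $L\ge1$, and put $n=L^{3-\kappa}$. Writing $t\in\mathbb R^{3-\kappa}$ for the center of a section, define

$$\check\beta(\psi)=\frac1n\sum_{\text{sections}}\chi(t/L)\Gamma(u^2).$$

**Theorem 5.** *Assume (19) and $0\le f\le M$, and let $\psi$ be as in Section 2. Then $\mathbf E\check\beta(\psi)=\langle f,\psi\rangle$ and*

$$\Big|\operatorname{Var}\check\beta(\psi)-\frac{\|\chi\|^2v_f(\psi)}n\Big|\le C\frac{\|\psi\|^2}n,$$

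*where $C=C(\varepsilon,M,D_0,\chi)$. For $p\ge2$ and $\sigma<r_0$, the estimator (12), built from $\check\beta$ with $N$ replaced by $n$, has risk at most $Cn^{-2\sigma/(2\sigma+\kappa+1)}$ on $[\varepsilon;1]$, uniformly over $\mathcal B_{\sigma pq}(M)$.*

**Proof of Theorem 5.** Campbell's formula and (3) give the mean. Let $P'$ be the projection on the last $3-\kappa$ coordinates. Put $\alpha_0=dz\,f(r)dr\,f(r')dr'$ and

$$k(z,r,r')=\mathbf E\big[(w_r*w_{r'})(PQ^{-1}z)\,(\chi*\chi)(P'Q^{-1}z/L)\big].$$

Separating the diagonal from the other pairs, and noting that $\int k\,d\alpha_0=n\langle f,\psi\rangle^2$, we get

$$n\operatorname{Var}\check\beta(\psi)=\|\chi\|^2v_f(\psi)+\int k\,d(\alpha-\alpha_0).$$

Only $r,r'>\varepsilon$ contribute. Write $(\chi*\chi)(t)=\chi_2(|t|)$. For $D=|z|\ge r+r'$, we have $k=\int(w_r*w_{r'})H$ with

$$H(y)=\nu_D(y)\,\chi_2\big(\sqrt{D^2-|y|^2}/L\big),\qquad\|H\|_{C^4(|y|\le\rho D)}\le CD^{-\kappa}.$$

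Lemma 1 gives $|k|\le C\bar\psi(r)\bar\psi(r')|z|^{-\kappa}$. By (19), the region $|z|>D_0$ contributes at most $C\|\psi\|^2$.

On $|z|\le D_0$, the same bound on $k$ holds $\alpha$-almost everywhere, because the balls are disjoint. Each sphere has a bounded number of neighbors of radius above $\varepsilon$ within distance $D_0$. The integral with respect to $\alpha$ is therefore at most $C\langle f,\bar\psi^2\rangle\le C\|\psi\|^2$ in absolute value.

For $\alpha_0$, integrate over $z$ first:

$$\int_{|z|\le D_0}k\,dz=\int(w_r*w_{r'})(y)\Big[\int_{|t|^2\le D_0^2-|y|^2}\chi_2(|t|/L)\,dt\Big]dy .$$

The bracket has bounded $C^4$ norm on $\{|y|\le2\}$, so Lemma 1 again bounds the contribution by $C\|\psi\|^2$. This proves the variance bound. It yields (10) with $N=n$, and the risk bound follows as in Theorem 2. □
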